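\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}
\numberwithin{equation}{section}

\title{Smoothed Phase Retrieval from Deterministic Measurements:\\
A Fourth-Power Law for PhaseLift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $x\in\C^n$ from the intensities $|\ip{a_r}{x}|^2$ when the sampling vectors form a fixed, non-random tight frame, and $x$ is an arbitrary vector $x_0$ plus an unknown white Gaussian perturbation. Let $\kappa\ge1$ bound, at every detector pixel, the ratio of the amplitude of $x_0$ to the root-mean-square amplitude of the perturbation. We prove that PhaseLift recovers $x$ exactly, with high probability, whenever a computable second eigenvalue of the frame is at most $c\kappa^{-4}\log^{-9}n$. For chirp masks of prime length, this says that $C\kappa^4\log^9n$ diffraction patterns suffice, and we show that the exponent $4$ is optimal for PhaseLift. A second theorem, with larger exponents, replaces the small eigenvalue by a spectral gap, for sufficiently redundant frames with coherence sufficiently below $n^{-1/3}$. Frames that are not tight are covered after whitening. As an application, we recover perturbed three-dimensional densities in a finite-field model of tomography, using one fixed mask and one image per view.
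\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x\in\C^n$, up to a global phase, given the numbers
\begin{equation}\label{eq:problem}
|\ip{a_r}{x}|^2,\qquad r=1,\ldots,m.
\end{equation}
The vectors $a_r$ describe an instrument and $x$ describes a specimen. Cand\`es, Li and Soltanolkotabi \cite{WF} showed that a spectral estimate followed by gradient descent, which they call Wirtinger flow, solves this problem from a nearly linear number of measurements. The semidefinite program PhaseLift has similar guarantees \cite{CSV,CDP}. In these theorems the instrument is drawn at random, independently of the specimen. An experimenter, however, owns one instrument, usually a highly structured one, and would like to know whether it works for the specimens at hand.

A guarantee for all specimens is often impossible. Diffraction patterns taken through phase masks cannot locate a point source, however many masks are used. Even sampling from a projective $2$-design can require on the order of $n^2$ measurements \cite{GKK1}. At the other extreme, one could assume that the specimen is white noise, but that says little about images. Smoothed analysis \cite{ST} offers a middle course. An adversary who knows the instrument chooses $x_0$, and the specimen is $x_0$ plus a small random roughness. Neither part is known to the algorithm.

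We show that this roughness is enough for every instrument satisfying a spectral condition, and we determine its price. Let $\kappa$ be the ratio of the peak amplitude of $x_0$ at the detector to the amplitude of the roughness. For the chirp masks that model a defocus series (with $n$ prime), the number of measurements that PhaseLift needs for the worst $x_0$ is
\[
m\approx n\,\kappa^4
\]
up to logarithmic factors. This holds for $\kappa$ between $1$ and nearly $n^{1/4}$, and so describes the whole passage from linear to quadratic sample complexity. The upper bound holds for every frame whose second eigenvalue is of the optimal order $n/m$. The mechanism differs from the one in \cite{WF}: in the same model, the spectral estimate can stay $45$ degrees away from the signal while PhaseLift is exact.

\section{Model and Algorithm}

\subsection{The instrument}

Assume the $a_r$ are nonzero and span $\C^n$, with $n\ge3$, and put $S=\sum_ra_ra_r^*$. Replacing $a_r$ by $S^{-1/2}a_r$ and $x$ by $S^{1/2}x$ leaves \eqref{eq:problem} unchanged; for a tight frame this is a rescaling. We work in these coordinates and write $S^{-1/2}a_r=\sqrt{w_r}\,u_r$ with $\|u_r\|=1$. Thus
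\[
\sum_rw_ru_ru_r^*=I,\qquad \sum_rw_r=n,
\]
and the data are $y_r=|u_r^*x|^2$.

Let $\mathcal H$ be $\C^m$ with inner product $\sum_rw_r\bar f_rf'_r$. Unless marked otherwise, norms of sequences are taken in $\mathcal H$. Define
\[
(Kf)_r=\sum_sw_s|u_r^*u_s|^2f_s,\qquad (\tilde Kf)_r=\sum_sw_s(u_r^*u_s)^2f_s .
\]
Both operators are positive semidefinite contractions of $\mathcal H$, and $K1=1$.

\begin{definition}
The second eigenvalue of the frame is $\lambda_\star=\max(\|K|_{1^\perp}\|,\|\tilde K\|)$. Its gap is $\gamma=1-\lambda_\star$.
\end{definition}

The gap vanishes if the frame splits into orthogonal parts, whose relative phase is then lost. It also vanishes if the frame is real, so that a signal and its conjugate give the same data. Since $\tilde K$ has diagonal $w_r$, trace $n$ and rank at most $n^2$, we always have $\lambda_\star\ge\max(n/m,1/n)$.

\subsection{The signal}

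\begin{definition}\label{def:model}
In the smoothed model, $x=x_0+\sigma\xi$, where $x_0\in\C^n$ is arbitrary, $\sigma>0$ and $\xi\sim\mathcal{CN}(0,I)$. We set
\[
\kappa=\max\bigl(1,\ \max_r|u_r^*x_0|/\sigma\bigr).
\]
\end{definition}

For example, if the intensities of $x_0$ have peak-to-average ratio $\rho$ and $\sigma\sqrt n=\epsilon\|x_0\|$ with $\epsilon\le1$, then $\kappa^2=\rho/\epsilon^2$.

Because $x_0$ is arbitrary, other covariances reduce to this one. Suppose that, in the original coordinates, the perturbation is $\mathcal{CN}(0,\Sigma)$ with $\Sigma\succeq\sigma^2S^{-1}$. Split off an independent summand with covariance $\sigma^2S^{-1}$ and condition on the rest. For any $N>1$, a union bound shows that with probability at least $1-N^{-10}$ we are in Definition \ref{def:model} with
\begin{equation}\label{eq:colored}
\kappa\le1+\max_r\frac{|a_r^*x_0|+\sqrt{a_r^*\Sigma a_r\,\log(mN^{10})}}{\sigma\sqrt{w_r}} .
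\end{equation}

\subsection{Recovery by lifting}

PhaseLift is the convex feasibility problem
\begin{equation}\label{eq:PL}
\text{find }X\succeq0\quad\text{such that}\quad u_r^*Xu_r=y_r\text{ for all }r.
\end{equation}
It uses neither $x_0$ nor $\sigma$. To allow for noisy data and inexact solvers, define the relative misfit $\eta(X)=\sqrt n\,\|(u_r^*Xu_r-y_r)_r\|/\|x\|^2$. We say that PhaseLift is \emph{exact with constant $\Lambda$} if
\begin{equation}\label{eq:exact}
\|X-xx^*\|_F^2\le\bigl(\eta(X)^2+\Lambda\,\eta(X)\bigr)\|x\|^4\qquad\text{for all }X\succeq0 .
\end{equation}
In that case $xx^*$ is the only solution of \eqref{eq:PL}.

\subsection{Certificates as virtual dark pixels}

This subsection is only motivation. To prove \eqref{eq:exact} one looks for real $c_r$ such that
\[
Y(c)=\sum_rw_rc_ru_ru_r^*
\]
is positive semidefinite with kernel $\C x$. If many pixels were perfectly dark, one could put positive weights on them. A smoothed signal may have no dim pixel at all, since darkness can be an event of probability about $e^{-\kappa^2}$. There is, however, a signed quadratic function of $u_r^*\xi$, of size $\kappa^2$, that acts on quadratic polynomials exactly like conditioning on $u_r^*x=0$. We take it as a first guess for $c_r$. Averaging over the frame reduces its fluctuations to $\kappa^2\sqrt{\lambda_\star}$, which explains the fourth power.

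The difficulty is to correct this guess until $Y(c)x$ vanishes exactly. For random instruments this is done with fresh measurements at every step \cite{Gross,CDP}. Here all steps must share the single random vector $\xi$.

\section{Main Results}

\subsection{Exact recovery of smoothed signals}

Below, $C$ and $c_0$ are positive numerical constants, and $N\ge n$ is a free parameter.

\begin{theorem}\label{thm:sharp}
In the smoothed model, suppose that
\[
\lambda_\star\le\frac{c_0}{\kappa^4\log^9N}.
\]
Then with probability at least $1-N^{-10}$, PhaseLift is exact with constant $\Lambda=C\kappa^2\log^3N$.
\end{theorem}

Theorem \ref{thm:chirp} shows that the exponent $4$ cannot be lowered. The next result allows $\lambda_\star$ to be close to one. Let $\mu=\max_{r\ne s}|u_r^*u_s|$ be the coherence, and note that $w_r=n/m$ for a tight frame of vectors of equal length.

\begin{theorem}\label{thm:gap}
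In the smoothed model, suppose that
\[
\max_rw_r+(n\mu^3)^{2/7}\le\frac{c_0\,\gamma^6}{\kappa^{12}\log^{15}N}.
\]
Then with probability at least $1-N^{-10}$, PhaseLift is exact with constant $\Lambda=C\gamma^{-1}\kappa^4\log^3N$.
\end{theorem}

A main concern of \cite{WF} is the memory cost of lifting. For approximate recovery, it suffices to use the Wirtinger flow objective with several columns.

\begin{corollary}\label{cor:WF}
Under the assumptions of either theorem, the following holds with probability at least $1-2N^{-10}$. For every $k\ge1$, every $Z\in\C^{n\times k}$ at which $\sum_rw_r(\|Z^*u_r\|^2-y_r)^2$ has zero gradient and positive semidefinite Hessian obeys
\[
\|ZZ^*-xx^*\|_F^2\le2\Lambda^2k^{-1/2}\|x\|^4 .
\]
\end{corollary}

The vector recovered is the perturbed signal $x$. We make no claim of exact recovery for rank-one Wirtinger flow, and we have not optimized the logarithms or the exponents in Theorem \ref{thm:gap}.

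\subsection{Comparison with earlier work}

For random masks, the number of patterns known to suffice for PhaseLift has fallen from $\log^4n$ \cite{CDP} to $\log^2n$ \cite{GKK2} and then to $\log n$ \cite{HL}. Non-convex methods in that model are studied in \cite{WF,HW,CJWX}. Those results need no perturbation of the signal, but they draw their randomness from the instrument. Deterministic schemes such as \cite{BH} recover every signal, using vectors engineered for the purpose. Our hypotheses instead test a given instrument.

Deterministic matrices have been paired with random signals in sparse recovery \cite{CP}. The closest work in spirit concerns universality. Dudeja and Bakhshizadeh \cite{DB} treat linearized message passing for phase retrieval, with a Gaussian signal and a randomly subsampled Hadamard matrix. Dudeja, Sen and Lu \cite{DSL} treat regularized linear regression with nearly deterministic matrices; see also \cite{GJKP}. Those results are asymptotic, and do not give exact phase retrieval near an arbitrary signal. Spectral gaps also serve as deterministic sampling conditions in matrix completion \cite{BJ}.

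Several ideas in the proof are borrowed. Dark pixels underlie the null vector method \cite{CFL}, and iterative correction of a certificate is the golfing scheme of Gross \cite{Gross}. Bounds in terms of tensor flattenings appear in \cite{HP,MS,BLNvH}. Corollary \ref{cor:WF} follows from our theorems by the type of argument used by McRae \cite{McRae}.

\section{Theory for Deterministic Diffraction Models}

\subsection{Defocus series}

Let $n$ be an odd prime and $\omega=e^{2\pi i/n}$. Choose any $L\ge3$ distinct rates $a\in\F_n$. The \emph{chirp frame} consists of the vectors
\[
u_{a,k}(t)=n^{-1/2}\omega^{at^2+kt},\qquad k\in\F_n,
\]
with weights $1/L$. It records $L$ diffraction patterns through quadratic phase masks, a discrete model of defocus.

\begin{theorem}\label{thm:chirp}
Consider the smoothed model for a chirp frame, with $n\ge C$.
\begin{enumerate}
\item[(a)] We have $\lambda_\star\le2/L$. Hence, for every $x_0$, PhaseLift is exact with probability at least $1-n^{-10}$ if $L\ge C\kappa^4\log^9n$.
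\item[(b)] Let $x_0$ have a single nonzero entry, of modulus $\kappa\sigma\sqrt n$. If $L\le\min(n/2,\ c_0\kappa^4/\log^6n)$, then with probability at least $1-n^{-10}$, \eqref{eq:PL} has a solution with $\|X-xx^*\|\ge\|x\|^2/2$.
\item[(c)] For the same $x_0$, let $z_0$ be a unit leading eigenvector of $Y(y)$, the initialization of \cite{WF}. If $\kappa\to\infty$ and $L/\log^6n\to\infty$, then $|\ip{z_0}{x}|/\|x\|\to1/\sqrt2$ in probability.
\end{enumerate}
\end{theorem}

All solutions of \eqref{eq:PL} have the same trace, so trace minimization does not help in (b). That part is a lower bound for PhaseLift, and not for all algorithms.

\subsection{Three-dimensional densities}

The molecule experiments in \cite[Section 4.4]{WF} use twenty random masks for each projection, and stop short of the three-dimensional reconstruction. In a stylized model, we can recover the volume directly from one image per view.

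Let $\nu$ be an odd prime, $n=\nu^3$ and $\omega=e^{2\pi i/\nu}$. Let $x$ be the unitary Fourier transform of a complex density on $\F_\nu^3$. A \emph{view} is an injective linear map $\iota:\F_\nu^2\to\F_\nu^3$, so that $x\circ\iota$ is proportional to the Fourier transform of a projection. Fix a quadratic form $Q$ on $\F_\nu^2$ that vanishes only at zero. Each view yields the defocused image
\[
|a_{\iota,j}^*x|^2=\Bigl|\nu^{-1}\sum_{k\in\F_\nu^2}x(\iota k)\,\omega^{Q(k)+j\cdot k}\Bigr|^2,\qquad j\in\F_\nu^2 .
\]
Two views with distinct image planes \emph{agree} if their forms $Q\circ\iota^{-1}$ coincide on the common line.

\begin{corollary}\label{cor:tomo}
Suppose that the planes are distinct, that each nonzero frequency lies in between $L/2$ and $2L$ of them, and that each view agrees with at most $\nu$ others. Let $x=x_0+\sigma\xi$ in the original coordinates, and put $\kappa_0=\max_{\iota,j}|a_{\iota,j}^*x_0|/\sigma$. If
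\[
C(\kappa_0^2+\log n)^2\log^9n\le L\le\sqrt\nu,
\]
then $xx^*$ is the only PhaseLift solution, with probability at least $1-2n^{-10}$.
\end{corollary}

Such a design has at most $3L\nu$ views, while $\nu$ views are needed even when the phases are known. By Chernoff bounds, $L\nu$ distinct random planes with independent uniform parametrizations satisfy the hypotheses with high probability.

\section{Wick Polynomials}\label{sec:wick}

We regard $\C^n$ as $\R^{2n}$. A \emph{tensor} is a complex-valued, real-multilinear form, identified with its array in a real orthonormal basis. Its arguments are called \emph{slots}. Dividing the slots into two nonempty groups turns a tensor $T$ into a matrix, called a flattening. We write $[T]$ for the largest operator norm of a flattening. Symmetrizing over slots or taking real parts does not increase $[T]$.

Suppose that $q$ slots of $T$ are marked as Gaussian. Let $I_q(T)$ be the Wick polynomial obtained by inserting $\xi$ in those slots and projecting onto the $q$th Wiener chaos. We use the diagram formula \cite[Chapter 3]{Janson}. It states that a product of Wick polynomials is a sum of Wick polynomials, one for each partial matching of Gaussian slots belonging to different factors, in which each matched pair is contracted with a factor $1/2$. The expectation is the sum over complete matchings.

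For a random scalar, vector or matrix, $\|\cdot\|_p$ denotes the $L^p$ norm of its modulus, Euclidean norm or operator norm.

\begin{lemma}\label{lem:contract}
Contract $T$ with $T'$ along at least one pair of slots, so that each keeps a free slot. The result $T''$ obeys $[T'']\le[T][T']$.
\end{lemma}

\begin{proof}
Divide the free slots into inputs and outputs. After exchanging names if necessary, $T'$ has an input and $T$ has an output. Treat the contracted slots as outputs of $T'$ and inputs of $T$. The flattening of $T''$ is then a product of flattenings of $T$ and $T'$, each tensored with an identity.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $p\ge\log(2n)$ be an even integer and $q\ge1$. If $T$ has $q$ Gaussian slots and two other slots, then $\|I_q(T)\|_p\le e(pq)^{q/2}[T]$. If it has only the $q$ Gaussian slots, then $\|I_q(T)\|_p\le(pq)^{q/2}\|T\|_F$.
\end{lemma}

\begin{proof}
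Put $W=I_q(T)$. Then $\E\tr(WW^*)^{p/2}$ is a sum of at most $(pq)^{pq/2}$ diagrams, each a cycle of $p$ copies of $T$ or $\bar T$ with extra edges between distinct copies. Fix the index on one edge of the cycle, and order the copies along the remaining path. Regard each copy as an operator from the slots linked to earlier copies to the slots linked to later ones. The fixed index is an input of the first copy and an output of the last. Each of these operators is a flattening, so the diagram is at most $2n[T]^p$ in modulus. For the scalar case, add two one-dimensional slots and use $[T]\le\|T\|_F$.
\end{proof}

\section{Proofs}

\subsection{Preliminaries}

By scaling, take $\sigma=1$. We identify $h\in\C^n$ with the sequence $h_r=u_r^*h$, which embeds $\C^n$ isometrically in $\mathcal H$. Products and conjugates are taken entrywise on sequences, and $h^\pm$ stands for $h$ or $\bar h$. The orthogonal projection onto $\C^n$ is $P\zeta=\sum_rw_r\zeta_ru_r$. Thus $Y(c)h=P(ch)$, and
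\[
\|Y(c)\|\le\|c\|_\infty,\qquad\|Y(c)\|_F^2=\ip{c}{Kc}\le\|c\|^2 .
\]
We write $\alpha$ for the sequence of $x_0$, so that $x=\alpha+\xi$ and $\|\alpha\|_\infty\le\kappa$.

\begin{lemma}\label{lem:cert}
Suppose $c$ is real, $Y(c)x=0$, and $\ip{h}{Y(c)h}\ge\gamma_0\|h\|^2$ for all $h$ in a complex hyperplane, where $\gamma_0>0$. Then \eqref{eq:exact} holds with $\Lambda=2\|c\|/(\gamma_0\sqrt n)$.
\end{lemma}

\begin{proof}
By the min-max principle, $Y(c)\succeq\gamma_0(I-xx^*/\|x\|^2)$. Given $X\succeq0$, put $\delta_r=u_r^*Xu_r-y_r$ and $\tau=\tr X-x^*Xx/\|x\|^2$. Then $\gamma_0\tau\le\tr(Y(c)X)=\ip c\delta\le\|c\|\|\delta\|$. Also $|\tr X-\|x\|^2|=|\ip1\delta|\le\sqrt n\|\delta\|$. Finally, $\|X\|_F\le\tr X$ gives $\|X-xx^*\|_F^2\le(\tr X-\|x\|^2)^2+2\|x\|^2\tau$.
\end{proof}

One condition lets us treat both theorems together.

\begin{condition}[Diffuseness]\label{cond}
Let $0<\lambda<1$. There are orthonormal eigenbases of $K$ and $\tilde K$ such that their members $f_1,\ldots,f_{k_0}$ with eigenvalue greater than $\lambda$ obey $k_0\max_j\|f_j\|_\infty\le\sqrt\lambda$.
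\end{condition}

We call these eigenvectors \emph{slow}, and write $\Pi$ and $\tilde\Pi$ for the corresponding spectral projections of $K$ and $\tilde K$. Since $k_0\ge1$ and $\|f_j\|_\infty\ge n^{-1/2}$, the condition forces $\lambda\ge1/n$.

In Theorem \ref{thm:sharp} it holds with $\lambda=\lambda_\star$, as the only slow vector is the constant $n^{-1/2}$. In Theorem \ref{thm:gap} it holds with
\[
\lambda=\max\bigl(2\max_rw_r,\ (16n\mu^3)^{2/7}\bigr).
\]
To see this, write either kernel as $\operatorname{diag}(w)+K'$. From $\sum_sw_s|u_r^*u_s|^2=1$ we get $\|K'\|_F^2\le n\mu^2$ and $\|K'f\|_\infty\le\mu\|f\|$. The first bound gives $k_0\le8n\mu^2/\lambda^2$. The second, with the eigenvalue equation, gives $\|f_j\|_\infty\le2\mu/\lambda$.

Fix
\[
J=\lceil10\log_2N\rceil,\quad D=2J+5,\quad p=2\lceil6\log N\rceil,\quad p_0=p(J+2),\quad\ell=C_1\log^{3/2}N,
\]
where $C_1$ is large enough that $\ell\ge\max(D,\sqrt{p_0D})$ and that Lemma \ref{lem:mean} holds. With a large numerical constant $M$, to be chosen later, put
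\[
R=M\kappa\ell/\gamma,\qquad\varepsilon=\sqrt\lambda\,\ell^3/\gamma^2 .
\]
Until $M$ is chosen, constants that depend on it are written $C_M$. In both theorems, $\varepsilon\kappa^2$ is as small as we wish if $c_0$ is small. In particular $\kappa^2\ell^3/\gamma^2\le\sqrt n$, and $n$ is large. By Markov's inequality, any bound on $\|\cdot\|_p$ holds pointwise, up to a factor $e$, with probability at least $1-N^{-12}$. We shall use $O(n)$ such bounds.

\subsection{Polynomial fields}

A \emph{centered field} is a $\C^n$-valued polynomial $v=\sum_{q=1}^DI_q(v_q)$, where the real tensor $v_q$ has $q$ Gaussian slots and one output slot. A \emph{field} $g=(t,v)$ consists of a deterministic sequence $t\in\C^m$ and a centered field $v$. Its value, also denoted $g$, is $Pt+v$. Define
\[
|g|_\circ=R\|t\|_\infty+\sum_{q\ge1}(MR)^{q-1}[v_q],
\]
and let $|g|_+$ be the same sum with the weight of $[v_1]$ raised from $1$ to $\ell/\gamma$. Note that $|\xi|_\circ=1$. Applying Lemma \ref{lem:moment} to each coordinate gives
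\begin{equation}\label{eq:value}
\|g\|_{p_0}\le C\sqrt n\,\ell\,|g|_\circ .
\end{equation}
If $\sA$ is a tensor with one or two slots, $\theta$ is $\sA(v)$ or $\sA(\xi,v)$, and $v$ has degree less than $D$, then
\begin{equation}\label{eq:scalar}
\|\theta-\E\theta\|_{p_0}\le C\ell^2\|\sA\|_F|v|_\circ .
\end{equation}
Indeed, every nonconstant diagram coming from $v_q$ has Frobenius norm at most $\|\sA\|_F[v_q]$. There is one of degree at most $q+1$, and there are at most $q\le\ell$ of degree $q-1$.

A \emph{combination of depth $j$} is a finite sum $\sum_i\theta_{i1}\cdots\theta_{ij}\,g_i$, where the $g_i$ are fields and the $\theta$'s are real random variables, possibly equal to $1$. Its \emph{cost} is
\[
\sum_i\|\theta_{i1}\|_{p_0}\cdots\|\theta_{ij}\|_{p_0}\,|g_i|_+ ,
\]
and its degree is the largest degree of a $g_i$. No independence is assumed.

\subsection{Expectation and concentration}

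The three lemmas in this subsection assume Condition \ref{cond}. They are proved in Appendix \ref{app}.

For $f\in\C^m$ and a choice of conjugations, the \emph{vertex} with coefficient $f$ is the tensor
\[
\sV_f(h_1,\ldots,h_k)=\sum_rw_rf_r\,(h_1^\pm\cdots h_k^\pm)_r .
\]
For a set $U$ of slots, let $S_U=\prod_{i\in U}h_i^\pm$, viewed as a linear map from arrays to $\mathcal H$. If $|U|=2$, then $S_US_U^*/4$ is $K$, $\tilde K$, or the conjugate of $\tilde K$, and we let $\Pi_U$ be its slow projection. If $|U|=1$, put $\Pi_U=I$. When $k$ is $3$ or $4$, the slots can be divided in three ways into groups $U,U'$ of size at most two. Each division gives a \emph{slow term}
\[
\sum_rw_rf_r\,(\Pi_US_U)_r\,(\Pi_{U'}S_{U'})_r .
\]

\begin{lemma}\label{lem:vertex}
Let $\|f\|_\infty\le1$ and $k\in\{3,4\}$. Then $[\sV_f]\le C$, and $\sV_f$ is the sum of its three slow terms and a tensor $\Delta$ with $[\Delta]\le C\sqrt\lambda$. Given a slow term and either one of its groups, the term can be written as $\sum_j\sB_j\otimes\sA_j$, where $\sB_j=\sV_{\varphi_j}$ acts on the chosen group, $\sum_j\|\varphi_j\|_\infty\le\sqrt\lambda$ and $\|\sA_j\|_F\le C$.
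\end{lemma}

Let $\psi$ be one of the sequences $\xi,\bar\xi$, of degree $d=1$, or $\xi^2,\bar\xi^2,|\xi|^2-1$, of degree $d=2$. For a centered field $v$, expand $\psi v^\pm$ by the diagram formula, and delete the diagrams in which all the Gaussian slots of $v_q$ are matched. Call the result $(\psi v^\pm)^\bullet$. For $d=1$ this just removes the mean.

\begin{lemma}\label{lem:product}
If $\|f\|_\infty\le1$ and $\deg v\le D-2$, then $P\bigl(f(\psi v^\pm)^\bullet\bigr)$ is a combination of depth one, degree at most $\deg v+d$, and cost at most $C_M\,\varepsilon\kappa^d|v|_\circ$.
\end{lemma}

\begin{lemma}\label{lem:matrix}
Let $\|f\|_\infty\le1$. Let $\zeta$ be $\xi^\pm$, or $(\xi^\pm v^\pm)^\bullet$ with $|v|_\circ\le1$ and $\deg v<D$. Then $\|\zeta_r\|_{p_0}\le C\ell^2$ for each $r$, and $\|Y(f\zeta)\|_{p_0}\le C\ell^2$. Moreover,
\[
\ip{h}{Y(f\zeta)h}=\Omega(h)+\mathcal E(h,h),\qquad\|\mathcal E\|_{p_0}\le C\sqrt\lambda\,\ell^2 ,
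\]
where $\mathcal E$ is a random real-bilinear form, and $\Omega(h)$ is the sum of the two slow terms in which the displayed factor $\xi^\pm$ is grouped with $h$ or with $\bar h$.
\end{lemma}

Each term of $\Omega(h)$ contains one of
\begin{equation}\label{eq:b}
b=\Pi(\bar\xi h),\qquad\tilde b=\tilde\Pi(\xi h),
\end{equation}
or a conjugate of one of them. When $\lambda=\lambda_\star$ we have $b=\ip\xi h/n$ and $\tilde b=0$, so $\Omega$ vanishes on $\xi^\perp$.

\subsection{One correction step}

Write $F\equiv F'$ if $F-F'$ is a real, possibly random, multiple of $i\xi$. For a real-linear map $B$ of $\C^n$, define sequences $\beta(B)=\E[\bar\xi\cdot B\xi]$ and $\tilde\beta(B)=\E[\xi\cdot B\xi]$. Their entries are at most $\|B\|$ in modulus.

\begin{lemma}\label{lem:mean}
For each real-linear $B_0$ there is a real-linear $B$ with $\|B\|\le(\ell/\gamma)\|B_0\|$ and
\[
B\xi+P\bigl(\overline{\beta(B)}\,\xi+\tilde\beta(B)\,\bar\xi\bigr)\equiv B_0\xi .
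\]
\end{lemma}

\begin{proof}
Both kernels are contractions from $\ell_\infty$ to $\ell_\infty$ and from $\mathcal H$ to $\ell_\infty$. Hence, for $f\perp1$,
\[
\|K^{s+1}f\|_\infty\le\min\bigl(1,\sqrt n(1-\gamma)^s\bigr)\|f\|_\infty ,
\]
and the same holds for $\tilde K$ and all $f$. By Neumann series, the inverses of $I+K$, of $I+\tilde K$, and of $I-K$ on $1^\perp$ have $\ell_\infty$ operator norm at most $C\gamma^{-1}\log n$. Put $\vartheta=\Imag\ip1{\beta(B_0)}/n$. Treating real and imaginary parts separately in the first equation, we can solve
\[
\beta+K\bar\beta=\beta(B_0)-i\vartheta,\qquad\tilde\beta+\tilde K\tilde\beta=\tilde\beta(B_0),
\]
with $\|\beta\|_\infty+\|\tilde\beta\|_\infty\le C\gamma^{-1}\log n\,\|B_0\|$. Define $B\xi=B_0\xi-i\vartheta\xi-P(\bar\beta\xi+\tilde\beta\bar\xi)$. Since $\E\xi_r\bar\xi_s=u_r^*u_s$, we get $\beta(B)=\beta(B_0)-i\vartheta-K\bar\beta=\beta$, and likewise $\tilde\beta(B)=\tilde\beta$.
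\end{proof}

To a field $g=(t,v)$ we attach the real sequence
\[
c[g]=2\Real(\bar\xi t)+2\Real(\bar\xi v)^\bullet .
\]

\begin{lemma}\label{lem:step}
Suppose $M$ is large enough and then $c_0$ is small enough. For each field $g$ of degree at most $D-2$, there is a field $g'$ of no larger degree such that $|g'|_\circ\le|g|_+$ and
\[
Y(c[g'])x\equiv g-F ,
\]
where $F$ is a combination of depth one, degree at most $\deg g+2$, and cost at most $|g|_+/2$.
\end{lemma}

\begin{proof}
Obtain $g'=(t,v)$ by replacing the linear part $B_0$ of $g$ with the map $B$ of Lemma \ref{lem:mean}. Then $|g'|_\circ\le|g|_+$. Write $\beta=\beta(B)$, $\tilde\beta=\tilde\beta(B)$ and $\chi=|\xi|^2-1$. The diagram formula gives
\[
\chi v=(\chi v)^\bullet+\beta\xi+\tilde\beta\bar\xi+\E[\chi v],\qquad
\xi^2\bar v=(\xi^2\bar v)^\bullet+2\bar\beta\xi+\E[\xi^2\bar v].
\]
Also $2\Real(\bar\xi v)^\bullet=\bar\xi v+\xi\bar v-\beta-\bar\beta$. Multiplying $c[g']$ by $x=\alpha+\xi$, we find
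\begin{align}
c[g']\,x={}&t+v+\bar\beta\xi+\tilde\beta\bar\xi\label{eq:l1}\\
&+(\alpha t\bar\xi+\alpha\bar t\xi)+\E[\chi v+\xi^2\bar v]\label{eq:l2}\\
&+t\chi+\bar t\xi^2+\alpha(\bar\xi v)^\bullet+\alpha(\xi\bar v)^\bullet+(\chi v)^\bullet+(\xi^2\bar v)^\bullet .\label{eq:l3}
\end{align}
Now apply $P$. By Lemma \ref{lem:mean}, the image of \eqref{eq:l1} is $\equiv g$.

The first term of \eqref{eq:l2} gives a linear field of cost at most $2\kappa\|t\|_\infty\ell/\gamma\le2|g'|_\circ/M$. The second is a deterministic sequence with entries at most $C[v_2]$, so it costs at most $CR[v_2]\le C|g'|_\circ/M$.

Lemma \ref{lem:product} applies to each term of \eqref{eq:l3}, because $\chi=(\bar\xi\xi)^\bullet$ and $\xi^2=(\xi\xi)^\bullet$. Their total cost is at most $C_M\varepsilon\kappa^2|g'|_\circ$. Choose $M$ and then $c_0$ so that these three bounds add up to at most $|g'|_\circ/2$.
\end{proof}

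From here on $M$ is fixed.

\subsection{Construction of the certificate}

\paragraph{Iteration.}
Let $F_0$ be a combination of depth one, degree at most three and cost $s$. Given $F_j=\sum_i\Theta_ig_i$, where $\Theta_i$ is the product of the scalar factors, put $c_j=\sum_i\Theta_ic[g_i']$. By Lemma \ref{lem:step},
\[
Y(c_j)x\equiv F_j-F_{j+1},
\]
where $F_{j+1}$ has depth larger by one, degree larger by at most two, and at most half the cost. Hence $c\{F_0\}=\sum_{j<J}c_j$ is real and obeys $Y(c\{F_0\})x\equiv F_0-F_J$.

Every summand is a product of at most $J+2$ random factors. H\"older's inequality, \eqref{eq:value} and Lemma \ref{lem:matrix} therefore give
\begin{equation}\label{eq:bounds}
\|F_J\|_p\le C\sqrt n\,\ell\,2^{-J}s,\qquad
\|c\{F_0\}\|_p\le C\sqrt n\,\ell^2s,\qquad
\|Y(c\{F_0\})\|_p\le C\ell^2s .
\end{equation}
When $\lambda=\lambda_\star$, the projection $P_\perp$ of $\C^n$ onto $\xi^\perp$ also satisfies
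\begin{equation}\label{eq:compress}
\|P_\perp Y(c\{F_0\})P_\perp\|_p\le C\sqrt\lambda\,\ell^2s .
\end{equation}

\paragraph{The first guess.}
Set
\begin{equation}\label{eq:phi}
\phi=1-2\Real(\bar\alpha\xi)+(|\alpha|^2-1)(|\xi|^2-1)+\Real(\bar\alpha^2\xi^2).
\end{equation}
The functions $1,\xi_r,\bar\xi_r,|\xi_r|^2-1,\xi_r^2/\sqrt2,\bar\xi_r^2/\sqrt2$ are orthonormal, and $\phi_r$ is their reproducing kernel at $-\alpha_r$. That is, $\E[\phi_rG(\xi_r)]=G(-\alpha_r)$ for every polynomial $G$ of degree at most two in $\xi_r,\bar\xi_r$.

It follows that $\phi_rx_r$ is orthogonal to $1,\xi_r,\bar\xi_r$. It is thus a sum of Wick monomials of degree two, with coefficients $O(\kappa^3)$, and of degree three, with coefficients $O(\kappa^2)$. Each monomial has the form $(\psi\xi^\pm)^\bullet$. By Lemma \ref{lem:product}, $F_0=Y(\phi)x$ is a combination of cost $s\le C\varepsilon\kappa^4\le C\kappa^2$. Put $c'=\phi-c\{F_0\}$. On the event where \eqref{eq:bounds} holds pointwise,
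\[
Y(c')x\equiv F_J,\qquad\|F_J\|\le CN^{-9}.
\]

\paragraph{Removing the last residual.}
Each vector $e_i$ of a real orthonormal basis of $\C^n$ is a constant field of cost at most $R$. Define a real-linear map by $\Psi e_i=c\{e_i\}$. Since $\ell^2R\le C\sqrt n$, the pointwise form of \eqref{eq:bounds} for these $2n$ fields gives
\[
Y(\Psi h)x\equiv h-Wh\quad\text{for all }h,\qquad\|W\|\le\tfrac12,\qquad\|\Psi\|\le Cn^{3/2}.
\]
Let $c=c'-\Psi(I-W)^{-1}F_J$. Then $\|Y(c)-Y(c')\|\le\|c-c'\|\le CN^{-7}$, and $Y(c)x=i\vartheta\xi$ for some real $\vartheta$. Since $Y(c)$ is Hermitian,
\[
0=\Imag\ip{x}{Y(c)x}=\vartheta\Real\ip x\xi .
\]
Almost surely $\Real\ip x\xi\ne0$, so $Y(c)x=0$. Finally, \eqref{eq:bounds}, \eqref{eq:phi} and Lemma \ref{lem:matrix} give
\begin{equation}\label{eq:csize}
\|c\|\le C\sqrt n\,\kappa^2\ell^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}}

Here $\lambda=\lambda_\star$, so $\Omega$ vanishes on $\xi^\perp$. For unit $h\perp\xi$, Lemma \ref{lem:matrix} applied to \eqref{eq:phi}, together with \eqref{eq:compress}, gives
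\[
\ip{h}{Y(c)h}\ge1-C\kappa^2\sqrt\lambda\,\ell^2-C\sqrt\lambda\,\ell^2\varepsilon\kappa^4-CN^{-7}.
\]
The first two errors are at most $C\varepsilon\kappa^2$ and $C(\varepsilon\kappa^2)^2$, so the right side is at least $1/2$. Lemma \ref{lem:cert} and \eqref{eq:csize} finish the proof. The failure probability is at most $CnN^{-12}\le N^{-10}$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

For a sequence $\zeta$, define $T_\zeta:\operatorname{ran}\Pi\oplus\operatorname{ran}\tilde\Pi\to\mathcal H$ by $T_\zeta(b,\tilde b)=\zeta b+\bar\zeta\tilde b$. On this domain, of dimension $k_0$,
\[
\E T_\xi^*T_\xi=I,\qquad\E T_\xi^*PT_\xi=K\oplus\tilde K,\qquad\E T_\alpha^*T_\xi=0 .
\]
The map $h\mapsto f_jh^\pm$ has operator norm at most $C\|f_j\|_\infty$ and Frobenius norm $\sqrt2$. In the slow basis, each entry of these three random matrices is therefore a form in $\xi$ of Frobenius norm at most $C\kappa\max_j\|f_j\|_\infty$. By \eqref{eq:scalar} and Condition \ref{cond}, we may assume that each matrix is within $C\kappa\sqrt\lambda\,\ell^2\le\gamma/4$ of its mean. In particular $\|T_\xi\|\le2$ and $\|T_x\|\le C\kappa$.

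Let $h\perp\xi$ be a unit vector, and put $\pi=T_\xi^*h=(b,\tilde b)$, as in \eqref{eq:b}. By Lemma \ref{lem:matrix} and \eqref{eq:phi}, $\ip h{Y(\phi)h}$ equals, up to $C\kappa^2\sqrt\lambda\,\ell^2$,
\[
1+\sum_rw_r\Bigl(-2\Real\bigl(\bar\alpha(\bar bh+\tilde b\bar h)\bigr)+(|\alpha|^2-1)(|b|^2+|\tilde b|^2)+2\Real(\bar\alpha^2\bar b\tilde b)\Bigr)_r
=\|h-T_\alpha\pi\|^2-\|\pi\|^2 .
\]
On the other hand,
\[
\|h-T_x\pi\|^2=\|h-T_\alpha\pi\|^2-2\|\pi\|^2+2\Real\ip{T_\alpha\pi}{T_\xi\pi}+\|T_\xi\pi\|^2 .
\]
Hence $\ip h{Y(\phi)h}\ge\|h-T_x\pi\|^2-C\kappa^2\sqrt\lambda\,\ell^2$.

We now bound the square from below. The argument above also gives $\|T_\alpha^*(I-P)T_\xi\|\le\gamma/8$. Since $\ip1b=\ip\xi h=0$ and $(I-P)h=0$,
\[
\|h-T_x\pi\|^2\ge\|(I-P)T_x\pi\|^2\ge\|(I-P)T_\xi\pi\|^2-\tfrac\gamma4\|\pi\|^2\ge\tfrac\gamma4\|\pi\|^2 .
\]
Together with $1\le\|h-T_x\pi\|+C\kappa\|\pi\|$, this yields $\|h-T_x\pi\|^2\ge\gamma/(C\kappa^2)$. By \eqref{eq:bounds},
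\[
\ip h{Y(c)h}\ge\frac{\gamma}{C\kappa^2}-C\kappa^2\sqrt\lambda\,\ell^2-C\ell^2\varepsilon\kappa^4-CN^{-7}.
\]
The hypothesis says that $\sqrt\lambda$ is at most a small multiple of $\gamma^3\kappa^{-6}\ell^{-5}$. So the errors add up to at most half of the first term. Lemma \ref{lem:cert} and \eqref{eq:csize} complete the proof. \qed

\subsection{Proof of Corollary \ref{cor:WF}}

Let $\delta_r=\|Z^*u_r\|^2-y_r$. Stationarity means $Y(\delta)Z=0$. Hence $\ip{\delta}{y+\delta}=0$, and $x^*Y(\delta)x=\ip\delta y=-\|\delta\|^2$. For a unit vector $z\in\C^k$, the Hessian inequality in the direction $xz^*$ reads
\[
x^*Y(\delta)x+2\sum_rw_r\bigl(\Real(\bar x_r\,u_r^*Zz)\bigr)^2\ge0 .
\]
Summing over a real orthonormal basis of $\C^k$ gives $(k+1)\|\delta\|^2\le\|y\|^2$. By standard Gaussian bounds, $\|y\|\le C\sqrt n\,\kappa^2\log N$ and $\|x\|^2\ge n/2$ with probability at least $1-N^{-10}$. Enlarging the constant in $\Lambda$ if necessary, we get $\eta(ZZ^*)\le\Lambda/\sqrt k$. Now apply \eqref{eq:exact}. \qed

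\subsection{Proof of Theorem \ref{thm:chirp}}

The nonzero eigenvalues of $K$ and $\tilde K$ are those of the quadratic forms $\sum_rw_r|u_r^*Bu_r|^2$ and $\sum_rw_r|u_r^TBu_r|^2$ on complex matrices $B$.

(a) Each rate gives an orthonormal basis. By Gauss sums, $|u_r^*u_s|^2=1/n$ for vectors of different rates. Hence $\|K|_{1^\perp}\|=1/L$. Extending the sum to all rates and using Parseval's identity,
\[
\sum_{a,k}|u_{a,k}^TBu_{a,k}|^2\le\sum_{j,j'\in\F_n}\Bigl|\sum_{s+t=j,\ s^2+t^2=j'}B_{st}\Bigr|^2\le2\|B\|_F^2 ,
\]
because $j$ and $j'$ determine $\{s,t\}$. Thus $\|\tilde K\|\le2/L$, and Theorem \ref{thm:sharp} applies.

(b) Take $N=n$ and $\lambda=\lambda_\star$. Lemma \ref{lem:matrix} needs no smallness assumption, and gives
\begin{equation}\label{eq:spike}
Y(|\xi|^2)=I+\xi\xi^*/n+W,\qquad\|W\|\le C\ell^2/\sqrt L .
\end{equation}
We may also assume that $|\|\xi\|^2/n-1|\le C\ell^2/\sqrt n\le1$. The inner products from (a) show that $u_r^*Y(|\xi|^2)u_r=|\xi_r|^2/L+(1-1/L)\|\xi\|^2/n$. Comparing with \eqref{eq:spike}, we obtain $|\xi_r|^2=u_r^*Hu_r$ for all $r$, where
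\[
H=\Bigl(\frac1L-\frac1n\Bigr)^{-1}\Bigl(W+\Bigl(1-\bigl(1-\tfrac1L\bigr)\frac{\|\xi\|^2}n\Bigr)I\Bigr),\qquad\|H\|\le C\sqrt L\,\ell^2\le\frac{\kappa^2}4 .
\]
Here $|\alpha_r|=\kappa$ for every $r$. Put $z=x_0/2+2\xi$ and
\[
X=zz^*+\tfrac34\kappa^2I-3H\succeq0 .
\]
Then $u_r^*Xu_r=\kappa^2+2\Real(\bar\alpha_r\xi_r)+|\xi_r|^2=y_r$. Moreover $\|X\|\le n(\kappa/2+4)^2+2\kappa^2$, whereas $\|x\|^2\ge n(\kappa-2)^2$. The hypothesis forces $\kappa$ to be large, so $\|X\|\le\|x\|^2/2$.

(c) Lemma \ref{lem:matrix} similarly gives
\[
Y(y)=(\kappa^2+1)I+(x_0\xi^*+\xi x_0^*+\xi\xi^*)/n+O(\kappa\ell^2/\sqrt L).
\]
The unit vectors $\hat x_0,\hat\xi$ along $x_0,\xi$ are asymptotically orthogonal. After subtracting the multiple of $I$ and dividing by $\kappa$, the matrix is $\hat x_0\hat\xi^*+\hat\xi\hat x_0^*+o(1)$. Up to phase, its leading eigenvector is $(\hat x_0+\hat\xi)/\sqrt2+o(1)$, while $x/\|x\|=\hat x_0+o(1)$. \qed

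\subsection{Proof of Corollary \ref{cor:tomo}}

Each view supplies an orthonormal basis of the functions on its plane. So $S$ is diagonal, and counts the planes through each frequency. Hence $S\succeq(L/2)I$ and $w_r\ge1/(4L)$. By \eqref{eq:colored}, used with $\sigma\sqrt{L/2}$ in place of $\sigma$, we have $\kappa\le C(\kappa_0+\sqrt{\log n})$. It remains to show that $\lambda_\star\le C/L$.

Put $B'=S^{-1/2}BS^{-1/2}$, so that $\|B'\|_F\le2\|B\|_F/L$. By Parseval's identity in $j$,
\[
\sum_rw_r|u_r^*Bu_r|^2\le4L\sum_r|a_r^*B'a_r|^2=4L\sum_\iota\sum_{z\in\operatorname{ran}\iota}|\ip{\Phi_{\iota,z}}{B'}|^2 .
\]
Here $\Phi_{\iota,z}$ is a unit matrix with entries of modulus $1/\nu$, supported on the pairs of frequencies in $\operatorname{ran}\iota$ with difference $z$. Different $z$ give disjoint supports.

For $z\ne0$ there are at most $2L$ such matrices, and any two share $\nu$ entries. Their Gram matrix thus has norm at most $1+2L/\nu$. For $z=0$ the Gram matrix is $(1-1/\nu)I$ plus a matrix of rank one. By the min-max principle, the second eigenvalue of $K$ is at most $C/L$.

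For $\tilde K$, differences are replaced by sums, and only the case $z=0$ changes. The entries of $\Phi_{\iota,0}$ are then $\nu^{-1}\omega^{2Q(k)}$. The inner product for two views is a Gauss sum of modulus $\nu^{-3/2}$, unless they agree, in which case it is $1/\nu$. The absolute row sums of this Gram matrix are at most $2+3L/\sqrt\nu\le5$. Hence $\|\tilde K\|\le C/L$. \qed

\appendix
\section{Estimates for vertices}\label{app}

\subsection{Proof of Lemma \ref{lem:vertex}}

We have $\|S_U\|\le2$ when $|U|\le2$, and $\|(I-\Pi_U)S_U\|\le2\sqrt\lambda$ when $|U|=2$.

Now let $|U|=3$. Put $G=(u_r^*u_s)$ and $D_w=\operatorname{diag}(w)$, so that $G\preceq D_w^{-1}$. Up to a factor $8$, the Gram matrix of $S_U$ is the entrywise product of $G^\pm$ with a pair kernel, $(|G_{rs}|^2)$ or $((G^\pm_{rs})^2)$. That kernel is at most $\lambda D_w^{-1}+\sum_jf_jf_j^*$, where the sum is over its slow vectors. By the Schur product theorem, the entrywise product is at most
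\[
\Bigl(\lambda+\sum_j\|f_j\|_\infty^2\Bigr)D_w^{-1}\preceq2\lambda D_w^{-1}.
\]
Hence $\|S_U\|\le4\sqrt\lambda$. The flattening of $\sV_f$ along $U,U'$ is $S_U^T\operatorname{diag}(wf)S_{U'}$. So $[\sV_f]\le C$, and flattenings with a group of three slots have norm at most $C\sqrt\lambda$.

Next consider a slow term. If the chosen group $U$ is a pair, expand $\Pi_U$ in its slow basis $f_j$. This gives $\sB_j=\sV_{\bar f_j}$ and $\sA_j=\sum_rw_r(ff_j)_r(\Pi_{U'}S_{U'})_r$. If the chosen group is a singleton, expand the projection of the other group. This gives $\sB_j=\sV_{ff_j}$ and $\sA_j=\sV_{\bar f_j}$. In both cases $\|\sA_j\|_F\le2$, and Condition \ref{cond} gives $\sum_j\|\varphi_j\|_\infty\le\sqrt\lambda$.

A vertex $\sV_\varphi$ with two slots has operator norm at most $2\|\varphi\|_\infty$. Therefore any flattening that separates a pair of a slow term has norm at most $C\sqrt\lambda$ on that term. This covers every flattening of the term except the one along its own groups. For that flattening, the difference between $\sV_f$ and the term is at most $C\sqrt\lambda$, by the bound on $(I-\Pi_U)S_U$. Thus every flattening of $\Delta$ has norm at most $C\sqrt\lambda$. \qed

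\subsection{Proof of Lemma \ref{lem:product}}

Take the inner product with a test vector. We obtain a vertex with an output slot, $d$ slots filled by $\xi$, and one slot filled by $v$. From its diagram expansion we must omit two kinds of diagrams: those matching the two copies of $\xi$ with each other, and those matching all the Gaussian slots of $v_q$. Decompose the vertex by Lemma \ref{lem:vertex}, and omit these diagrams from each piece.

\emph{The piece $\Delta$.} In every retained diagram, $\Delta$ keeps its output slot and $v_q$ keeps a Gaussian slot. By Lemma \ref{lem:contract}, the resulting tensor has $[\,\cdot\,]\le C\sqrt\lambda[v_q]$, and its degree is at least one. The diagram with no matched pair raises the degree by $d$, which multiplies the weight by $(MR)^d$. There are at most $CD^2$ other diagrams. They do not raise the degree, so they multiply the weight by at most $\ell/\gamma$. The cost is at most
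\[
C\sqrt\lambda\bigl((MR)^d+\ell^3/\gamma\bigr)|v|_\circ\le C_M\varepsilon\kappa^d|v|_\circ .
\]

\emph{The slow pieces.} Write each as $\sum_j\sB_j\otimes\sA_j$, with the output slot in $\sB_j$. Fix $j$, and let $\theta$ be the scalar obtained by filling the slots of $\sA_j$. Filling $\sB_j$ gives a field $g$, which is $P\varphi_j$, $P(\varphi_j\xi^\pm)$ or $P(\varphi_jv^\pm)$. Exactly one of $\theta$ and $g$ contains $v$.

Before any omission the piece is $\theta g$. The omitted diagrams whose matching lies within $\theta$ add up to $(\E\theta)g$. After splitting $\theta-\E\theta$ into real and imaginary parts, $(\theta-\E\theta)g$ is a combination of depth one. By \eqref{eq:scalar} and Lemma \ref{lem:contract}, its cost is at most $C\ell^2R\|\varphi_j\|_\infty|v|_\circ$.

A bounded number of omitted diagrams remain for each $q$, and their matchings join $\theta$ to $g$. Each is the matrix $\sB_j$ applied to a tensor formed by contracting $\sA_j$ with $v_q$ along at least one slot, with a slot of $v_q$ left free. Its degree is at most $q$. Its flattening norm, or its Euclidean norm if it is a constant vector, is at most $C\|\varphi_j\|_\infty\|\sA_j\|_F[v_q]$. A constant vector $h$ is a field with $t_r=u_r^*h$, so $\|t\|_\infty\le\|h\|$. These diagrams therefore cost at most $CR\|\varphi_j\|_\infty|v|_\circ$.

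Summing over $j$ gives $C\ell^2R\sqrt\lambda\,|v|_\circ\le C_M\varepsilon\kappa|v|_\circ$. \qed

\subsection{Proof of Lemma \ref{lem:matrix}}

The bound on $\zeta_r$ is a case of \eqref{eq:scalar}. The form $\ip{h'}{Y(f\zeta)h}$ is a vertex with two free slots, with its mean removed. Let $T$ be any tensor with the same slots as this vertex. If we fill $T$ in the same way and remove the mean, Lemmas \ref{lem:contract} and \ref{lem:moment} bound the $L^{p_0}$ operator norm of the result by
\[
C[T]\sum_q(\ell^{q+1}+q\ell^{q-1})[v_q]\le C\ell^2[T],
\]
or by $C\ell[T]$ when $\zeta=\xi^\pm$. Taking $T=\sV_f$ bounds $Y(f\zeta)$. Taking $T=\Delta$ gives a contribution $C\sqrt\lambda\,\ell^2$ to $\mathcal E$.

The slow term that groups $h$ with $h'$ contributes $\sum_j\sB_j(h',h)(\theta_j-\E\theta_j)$. By \eqref{eq:scalar}, its norm is also at most $C\sqrt\lambda\,\ell^2$. The other two slow terms contribute $\Omega-\E\Omega$. Finally, $\E\Omega$ is zero when $\zeta=\xi^\pm$. Otherwise it is a sum over $j$ of products of the three matrices $\sB_j$, $v_1$ and $\sA_j$, and has norm at most $C\sqrt\lambda$. \qed

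\end{document}
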